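# Finite-sample efficiency and a computational barrier in reduced-rank envelope regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced-rank envelope estimator is asymptotically at least as efficient as both reduced-rank regression and envelope regression. We study how much of this efficiency is available in finite samples. Assume normal errors, $p$ predictors, $r$ responses and a sample size $n$ at least a universal constant times $p+r$. We construct an estimator whose prediction risk, at every nonzero coefficient matrix, is at most $C\log^2(n\kappa)$ times the asymptotic reduced-rank envelope risk, where $\kappa$ is the condition number of the error covariance. It does not use the rank or the envelope dimension, and it needs no condition on eigenvalue gaps or signal strength. A polynomial-time estimator matches both parent methods in the same sense, and matches the hybrid up to a further factor $1+\min(\sqrt p,\sqrt{r/p})$. Under the bipartite planted clique conjecture, the exponent of this factor is optimal when $p\asymp r^a$, $0<a<1$, and $n\ge r^2\sqrt p$ is polynomial in $r$. If also $n\ge r^4$, the conjecture rules out maximizing the reduced-rank envelope likelihood in polynomial time, even for rank one and data drawn from the model.

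**Key Words:** Envelope model; oracle inequality; planted clique; reduced-rank regression; sample eigenvectors.

## 1 Introduction

Consider $n$ independent observations from the multivariate linear model

$$Y=\alpha+\beta X+\epsilon,\qquad \epsilon\sim N(0,\Sigma),\quad \Sigma>0, \tag{1.1}$$

where $Y\in\mathbb R^r$ and $X\in\mathbb R^p$ is non-stochastic. Reduced-rank regression (Anderson 1951; Izenman 1975) improves on least squares when the rank $d$ of $\beta$ is small. Envelope regression (Cook, Li and Chiaromonte 2010) does so when the columns of $\beta$ lie in a reducing subspace of $\Sigma$ of small dimension $u$. Cook, Forzani and Zhang (2015) combined the two, seeking a single method that is as good as the better parent and sometimes superior to both. They proved this for known $d$ and $u$, as $n\to\infty$ with everything else fixed.

That limit leaves open whether the gain can be realized at a given sample size. The sample size it requires depends on unknown signals and eigenvalue gaps. The two dimensions have to be selected, and the estimator is defined by a non-convex optimization.

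The purpose of this article is to settle the question up to logarithmic factors. We take as benchmark the asymptotic risk $V_{\rm RE}(\beta,\Sigma)$ of the reduced-rank envelope estimator. For $n$ at least a constant times $p+r$, we show that one estimator attains it at all nonzero $\beta$ and all $\Sigma$, up to a factor of order $\log^2(n\kappa)$, with $\kappa$ the condition number of $\Sigma$. The asymptotic risks of the two parents can be attained in the same sense in polynomial time. Under the bipartite planted clique conjecture, that of the hybrid cannot. For large polynomial sample sizes we find the exact exponent of the loss, which can reach $r^{1/4}$.

Adaptive finite-sample bounds for reduced-rank regression were given by Bunea, She and Wegkamp (2011) and Giraud (2011). For envelopes, Eck and Cook (2017) and Zhang and Mai (2018) treated an unknown dimension by fixed-parameter asymptotics, and Kwon and Zou (2023) studied limiting risks with many predictors. We know of no earlier comparison of finite-sample risk with the asymptotic envelope risk that holds throughout the parameter space.

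Our hard instances arise because, when $\Sigma$ is known and has distinct eigenvalues, an envelope constraint is row sparsity in the eigenbasis. Bunea, She and Wegkamp (2012) obtained rates for sparse low-rank regression in a known basis. Computational barriers for sparse low-rank signals go back to Berthet and Rigollet (2013), and our reduction uses the tools of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

The main difficulty here is that the basis is unknown and may not be estimable at all. We handle it with a localization bound for sample eigenvectors that holds for every population spectrum. Its proof uses the resolvent method of Silverstein and Bai (1995). Related results assume a limiting spectrum (Ledoit and Péché 2011), spectral regularity (Knowles and Yin 2017) or a relative gap condition (Jirak and Wahl 2023).

Section 2 computes the asymptotic risks and Section 3 defines the estimators. Finite-sample bounds are in Section 4 and computational lower bounds in Section 5. All proofs are in the Supplement.

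We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_l(\cdot)$ for the $l$-th largest singular value. Symmetric matrices are compared in the positive semi-definite order. The sample covariance matrices $S_X>0$ and $S_Y$ have divisor $n$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout,

$$n\ge C_0(p+r),\qquad \kappa=\|\Sigma\|\,\|\Sigma^{-1}\|,\qquad L=\log(n\kappa), \tag{1.2}$$

where $C_0$ is a sufficiently large universal constant.

## 2 Reduced-rank envelope model

The envelope $\mathcal E_\Sigma(\beta)$ is the smallest $\Sigma$-invariant subspace containing ${\rm span}(\beta)$. Every pair $(\beta,\Sigma)$ follows a reduced-rank envelope model with $d={\rm rank}(\beta)$ and $u=\dim\mathcal E_\Sigma(\beta)$. We use the standardized prediction loss and its risk,

$$\ell(\beta',\beta)=n\|\Sigma^{-1/2}(\beta'-\beta)S_X^{1/2}\|_F^2,\qquad R(\widehat\beta)={\rm E}\,\ell(\widehat\beta,\beta).$$

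Least squares has risk $pr$. The asymptotic risk of an estimator is ${\rm tr}\{(S_X\otimes\Sigma^{-1})\,{\rm avar}[\sqrt n\,{\rm vec}(\widehat\beta)]\}$, with $S_X$ in place of its limit.

Choose orthonormal eigenvectors $v_1,\dots,v_r$ of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_r$, so that the first $u$ span the envelope. Let $\xi_i=\lambda_i^{-1/2}S_X^{1/2}\beta^Tv_i$ and $f(M)={\rm tr}\{M(I+M)^{-1}\}$. Define

$$V_0=\sum_{j>u}f(M_j),\qquad M_j=\sum_{i\le u}\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2}\,\xi_i\xi_i^T. \tag{2.1}$$

If a denominator vanishes, $f(M_j)$ is defined by adding $\varepsilon$ to every denominator and letting $\varepsilon\downarrow0$. Thus $0\le V_0\le d(r-u)$.

**Lemma 1.** *Under (1.1), the reduced-rank, envelope and reduced-rank envelope estimators with the true $d$ and $u$ have asymptotic risks*

$$V_{\rm RR}=d(p+r-d),\qquad V_{\rm Env}=pu+V_0,\qquad V_{\rm RE}=d(p+u-d)+V_0.$$

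This lemma restates known covariance formulas. The term $V_0$ is the cost of estimating the envelope. Since $d\le\min(p,u)$,

$$V_{\rm RE}\ge d\max(p,u)+V_0. \tag{2.2}$$

## 3 Estimation with unknown rank and envelope dimension

### 3.1 Residual principal components

An orthogonal transformation of the $n$ observations, depending only on the design, yields the sample mean and the matrix $Z_0=\sqrt n\,\widehat\beta_{\rm OLS}S_X^{1/2}$. It also yields $n-1-p$ residual vectors that are $N(0,\Sigma)$. All of these are independent.

Arrange $3p$ of the residuals into $r\times p$ matrices $N_1,N_2,N_3$. Let $S$ be the average outer product of the other $\nu=n-1-4p\ge n/2$ residuals. Write $\widehat\lambda_1>\dots>\widehat\lambda_r$ and $\widehat v_1,\dots,\widehat v_r$ for its eigenvalues and eigenvectors, and let $T$ have rows $\widehat\lambda_j^{-1/2}\widehat v_j^T$.

Form $T(Z_0\pm N_1\pm N_2\pm N_3)$ for the four patterns with an even number of minus signs. This gives

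$$Z_k=\Theta+E_k,\quad k=1,\dots,4,\qquad \Theta=\Theta(\beta)=\sqrt n\,T\beta S_X^{1/2}. \tag{3.1}$$

Given $S$, the columns of $E_1,\dots,E_4$ are independent $N(0,4T\Sigma T^T)$.

Each of our estimators builds a list of candidates from $Z_1,Z_2,Z_3$, always including $0$ and $Z_1$. It selects the candidate $\widehat\Theta$ nearest to $Z_4$ in Frobenius norm and returns $\widehat\beta=n^{-1/2}T^{-1}\widehat\Theta S_X^{-1/2}$.

### 3.2 Two lists of candidates

For an integer $b\ge1$, divide the rows of an $r$-row matrix $A$ into consecutive blocks $A_J$ of $b$ rows, the last possibly shorter. Let ${\rm rk}_b(A)=\sum_J{\rm rank}(A_J)$.

The *search estimator* $\widehat\beta_{\rm S}$ uses the candidates

$$\widehat\Theta_{b,k}\in\arg\min\{\|Z_1-A\|_F:\ {\rm rank}(A)\le b,\ {\rm rk}_b(A)\le k\},$$

for $1\le b\le\min(p,r)$ and $0\le k\le r$.

The *polynomial-time estimator* $\widehat\beta_{\rm P}$ uses spectral decompositions only. Put $C_1=1500$; we have not optimized constants. For an $a\times a'$ matrix $Z$, let ${\rm HT}(Z)$ retain the singular values whose squares exceed $C_1(a+a'+\log n)$. Let

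$$\tau(a,a')=C_1\big\{a+\log n+\sqrt{(a+\log n)a'}\big\}.$$

There are two candidates for each $b=1,\dots,r$.

(i) *Responses first.* Let $U_J$ contain the eigenvectors of $(Z_{1J}Z_{2J}^T+Z_{2J}Z_{1J}^T)/2$ with eigenvalues above $2\tau(b,p)$. Let $U$ be block diagonal with blocks $U_J$. The candidate is $U\,{\rm HT}(U^TZ_3)$.

(ii) *Predictors first.* Let $P$ contain the leading $\min(2b,p)$ eigenvectors of $(Z_1^TZ_2+Z_2^TZ_1)/2$. The candidate has blocks ${\rm HT}(Z_{3J}P)P^T$.

The first construction is a block version of the screening of Johnstone and Lu (2009). The second uses the fact that the short side of a rectangular signal is the easier one to estimate (Cai and Zhang 2018).

## 4 Finite-sample properties

### 4.1 What the sample eigenvectors retain of the envelope

Let $\mathcal A=\{\Sigma/2\le S\le2\Sigma\}$ and $w_{ij}=\lambda_i(v_i^T\widehat v_j)^2/\widehat\lambda_j$. On $\mathcal A$ we have $\sum_jw_{ij}\le2$. For a bounded interval $Q\subset[0,\infty)$ of length $|Q|>0$, define a smoothed count of nearby population eigenvalues by

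$$N(Q)=\sum_{j=1}^r\pi_{jQ},\qquad \pi_{jQ}=\frac{|Q|^2}{|Q|^2+{\rm dist}(\lambda_j,Q)^2}.$$

**Lemma 2.** *Assume (1.1) and (1.2), and let $Q$ contain an eigenvalue of $\Sigma$. There is a non-random interval $\widetilde Q$, possibly empty, such that for every $\lambda_i\in Q$,*

$${\rm E}\big[1_{\mathcal A}\,\#\{j:\widehat\lambda_j\in\widetilde Q\}\big]\le CN(Q),\qquad {\rm E}\Big[1_{\mathcal A}\sum_{j:\widehat\lambda_j\notin\widetilde Q}w_{ij}\Big]\le C\frac{\lambda_i^2N(Q)}{n|Q|^2}.$$

Sampling can move eigenvalues by much more than $|Q|$, so $\widetilde Q$ need not meet $Q$. The lemma says that the weight escaping the displaced window is still no larger than first-order perturbation theory suggests.

To apply it to the coefficients, define

$$\mathcal C_{b,t}(\Theta)=\min_A\{\|\Theta-A\|_F^2+t\,{\rm rk}_b(A)\}=\sum_J\sum_l\min\{\sigma_l^2(\Theta_J),t\}.$$

**Proposition 1.** *Assume (1.1) and (1.2). For every $(\beta,\Sigma)$, every integer $b\ge1$ and every $t\ge b$,*

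$${\rm E}\big[1_{\mathcal A}\,\mathcal C_{b,t}(\Theta(\beta))\big]\le CL\,t\,(u+V_0/b).$$

Hence the asymptotic quantity $V_0$ controls how well $\beta$ can be compressed in the sample eigenbasis, even when the envelope itself cannot be recovered.

### 4.2 Risk bounds

**Proposition 2.** *Assume (1.1) and (1.2). For every $(\beta,\Sigma)$,*

$$R(\widehat\beta_{\rm S})\le C\inf_{\beta'}\big[\ell(\beta',\beta)+L^2\{1+V_{\rm RE}(\beta',\Sigma)\}\big].$$

*In particular, $R(\widehat\beta_{\rm S})\le CL^2V_{\rm RE}(\beta,\Sigma)$ whenever $\beta\ne0$.*

The infimum is over all $r\times p$ matrices, so the bound also covers regressions that are only close to a parsimonious reduced-rank envelope model. For the second estimator, define

$$\Delta(\beta,\Sigma)=\sqrt p\,\min\big\{\sqrt{u(u+V_0)},\ d\sqrt r\big\}.$$

**Proposition 3.** *Assume (1.1) and (1.2). For every $(\beta,\Sigma)$,*

$$R(\widehat\beta_{\rm P})\le C\inf_{\beta'}\big[\ell(\beta',\beta)+L^2\{1+V_{\rm RE}(\beta',\Sigma)+\Delta(\beta',\Sigma)\}\big].$$

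**Corollary 1.** *Under the same assumptions, $R(\widehat\beta_{\rm P})\le CL^2\min(V_{\rm RR},V_{\rm Env})$ whenever $\beta\neq0$.*

Matching the better parent up to logarithmic factors is therefore computationally easy. We show next that the term $\Delta$ cannot in general be removed.

## 5 Computational limits

Polynomial time refers to randomized algorithms under the customary idealization that real arithmetic, normal sampling, evaluation of normal densities and probabilities, and spectral decompositions are exact. Dimensions and designs are now indexed by $r\to\infty$ and are computable from $r$ in polynomial time. We use the following assumption of Brennan and Bresler (2020, Conjecture 3).

**Bipartite planted clique conjecture.** *Let $p$ and $r$ be polynomially related, and let $k_1=o(\sqrt r)$ and $k_2=o(\sqrt p)$. Under the null hypothesis, an $r\times p$ matrix has independent fair bits. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to one. No polynomial-time test has both error probabilities tending to zero.*

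We need the unbalanced case $p\ll r$, which we do not derive from the ordinary planted clique conjecture.

Let $\Sigma_*={\rm diag}(1+j/r:\ j=1,\dots,r)$, so that $\kappa\le2$. Given $1\le d\le u\le r$, let $\mathcal P$ be the set of pairs $(\beta,\Sigma_*)$ with $\beta\ne0$, rank at most $d$, envelope dimension at most $u$ and $V_0\le u$. Put $\Delta_*=\sqrt p\min(u,d\sqrt r)$. We consider the regime

$$\Delta_*\ge r^\varepsilon d(p+u)\ \text{ for some fixed }\varepsilon>0,\qquad r^2\sqrt p\le n\le r^{O(1)}. \tag{5.1}$$

By Propositions 2 and 3, the maximum risks over $\mathcal P$ of $\widehat\beta_{\rm S}$ and $\widehat\beta_{\rm P}$ are at most $Cd(p+u)\log^2n$ and $C\Delta_*\log^2n$, respectively.

**Proposition 4.** *Assume the conjecture and (5.1). For every $\delta>0$, every polynomial-time estimator, even one given $\Sigma_*$, $d$ and $u$, has $\sup_{\mathcal P}R(\widehat\beta)>r^{-\delta}\Delta_*$ for infinitely many $r$.*

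To summarize the bounds, define the worst-case inefficiency

$$\varrho(\widehat\beta)=\sup\{R(\widehat\beta)/V_{\rm RE}(\beta,\Sigma):\ \beta\ne0,\ \kappa\le n\}.$$

**Corollary 2.** *Under (1.1) and (1.2), every estimator has $\varrho\ge1$, and*

$$\varrho(\widehat\beta_{\rm S})\le C\log^2n,\qquad \varrho(\widehat\beta_{\rm P})\le C\{1+\min(\sqrt p,\sqrt{r/p})\}\log^2n.$$

*Suppose also that the conjecture holds, $p\asymp r^a$ with $0<a<1$, and $r^2\sqrt p\le n\le r^{O(1)}$. Then for every $\delta>0$, every polynomial-time estimator has $\varrho>r^{\min(a,1-a)/2-\delta}$ for infinitely many $r$.*

For example, take $d=1$, $u=p=\sqrt r$ and $V_0\le u$. Both parents have asymptotic risk of order $r$. Up to logarithms, the search estimator has risk at most $r^{1/2}$ on $\mathcal P$, while the best polynomial-time exponent under the conjecture and (5.1) is $3/4$.

The barrier also applies to the likelihood itself. For rank one, the estimator of Cook, Forzani and Zhang (2015, Proposition 2) minimizes

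$$F_n(G)=\log|G^TS_YG|+\log|G^TS_Y^{-1}G|+\log\{1-\rho^2(G)\}$$

over semi-orthogonal $r\times u$ matrices $G$. Here $\rho(G)$ is the largest sample canonical correlation between $G^TY$ and $X$.

**Proposition 5.** *Assume the conjecture and (5.1), with $d=1$ and $n\ge r^4$. Let $\delta>0$. No polynomial-time algorithm returns a $G$ with $nF_n(G)\le n\min F_n+r^{-\delta}\Delta_*$ with probability tending to one uniformly over $\mathcal P$.*

We do not claim that the logarithmic factors are sharp. The optimality of $\Delta$ when $V_0\gg u$ or $n<r^2\sqrt p$ also remains open.

## References

[1] Anderson, T. W. (1951), Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.*, **22**, 327–351.

[2] Berthet, Q. and Rigollet, P. (2013), Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT*, 1046–1066.

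[3] Bhatia, R. (1997), *Matrix Analysis*. Springer, New York.

[4] Brennan, M. and Bresler, G. (2020), Reducibility and statistical-computational gaps from secret leakage. *Proc. COLT*; arXiv:2005.08099.

[5] Brennan, M., Bresler, G. and Huleihel, W. (2018), Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*; arXiv:1806.07508.

[6] Bunea, F., She, Y. and Wegkamp, M. H. (2011), Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, **39**, 1282–1309.

[7] Bunea, F., She, Y. and Wegkamp, M. H. (2012), Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.*, **40**, 2359–2388.

[8] Cai, T. T. and Zhang, A. (2018), Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.*, **46**, 60–89.

[9] Cook, R. D., Forzani, L. and Zhang, X. (2015), Envelopes and reduced-rank regression. *Biometrika*, **102**, 439–456. Numbering refers to the manuscript of October 1, 2013.

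[10] Cook, R. D., Li, B. and Chiaromonte, F. (2010), Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica*, **20**, 927–1010.

[11] Davidson, K. R. and Szarek, S. J. (2001), Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

[12] Eck, D. J. and Cook, R. D. (2017), Weighted envelope estimation to handle variability in model selection. *Biometrika*, **104**, 743–749.

[13] Giraud, C. (2011), Low rank multivariate regression. *Electron. J. Statist.*, **5**, 775–799.

[14] Izenman, A. J. (1975), Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*, **5**, 248–264.

[15] Jirak, M. and Wahl, M. (2023), Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, **412**, 108808.

[16] Johnstone, I. M. and Lu, A. Y. (2009), On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.*, **104**, 682–693.

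[17] Knowles, A. and Yin, J. (2017), Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, **169**, 257–352.

[18] Kwon, O.-R. and Zou, H. (2023), Enhanced response envelope via envelope regularization. arXiv:2301.04625.

[19] Ledoit, O. and Péché, S. (2011), Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, **151**, 233–264.

[20] Ma, Z. and Wu, Y. (2015), Computational barriers in minimax submatrix detection. *Ann. Statist.*, **43**, 1089–1116.

[21] Silverstein, J. W. and Bai, Z. D. (1995), On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, **54**, 175–192.

[22] Zhang, X. and Mai, Q. (2018), Model-free envelope dimension selection. *Electron. J. Statist.*, **12**, 2193–2216.

# Supplement: Proofs and technical details

## A Proof of Lemma 1

Take the trace against $S_X\otimes\Sigma^{-1}$ in equation (D.7) of Cook, Forzani and Zhang (2015). Its last two terms give $du$ and $d(p-d)$. Its first term gives

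$$\sum_{j>u}{\rm tr}\{\lambda_j^{-1}HH^T(\lambda_j^{-1}HH^T+D_j)^{-1}\},\qquad D_j={\rm diag}\Big\{\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\Big\}_{i\le u},$$

where $H$ has rows $\lambda_i^{1/2}\xi_i^T$. The inverse exists, because a null vector would give an eigenvector of $\Sigma$ in the envelope orthogonal to $\beta$, contradicting minimality. If $D_j>0$, the $j$-th summand is $f(\lambda_j^{-1}H^TD_j^{-1}H)=f(M_j)$. Ties follow by continuity.

Their equation (4.3) gives $V_{\rm RR}=pr-(p-d)(r-d)$. The envelope covariance of Cook, Li and Chiaromonte (2010) is the same first term plus $S_X^{-1}\otimes\sum_{i\le u}\lambda_iv_iv_i^T$, which contributes $pu$. ∎

## B Proof of Lemma 2

Let $c_0$ be a small universal constant, fixed in Section B.3, and take $C_0$ so large that $r\le c_0\nu$.

The singular values of a standard normal $\nu\times r$ matrix lie in $\sqrt\nu\pm(\sqrt r+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Hence $\Pr(\mathcal A^c)\le2e^{-cn}$. Put $\chi=\|\Sigma^{1/2}S^{-1}\Sigma^{1/2}\|$ and $\chi'=\|\Sigma^{-1/2}S\Sigma^{-1/2}\|$. Bounding norms by traces shows that their fourth moments are at most $Cr^4$, so

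$${\rm E}[(\chi+\chi\chi')1_{\mathcal A^c}]\le Cn^{-3}. \tag{B.1}$$

Rotate so that $\Sigma$ is diagonal, and rescale so that $Q$ has right endpoint $1$. Put $\eta=|Q|\le1$ and $D=\sum_j\{(\lambda_j-1)^2+\eta^2\}^{-1}$. Then

$$1/3\le N(Q)/3\le\eta^2D\le N(Q).$$

For complex $z$, the notation $|S-z|^{-2}$ means $\{(S-z)(S-\bar z)\}^{-1}$.

### B.1 Leaving one response out

Let $S_{(i)}$ be $S$ without row and column $i$, and let $s_i$ be column $i$ without its diagonal entry. For $z\notin[0,\infty)$, put

$$y=(S_{(i)}-z)^{-1}s_i,\qquad a_i=S_{ii}-s_i^Ty.$$

After a zero is inserted in position $i$ of $y$, we have $(S-z)y=(S-a_i)e_i$. On $\mathcal A$, therefore,

$$\sum_jw_{ij}\Big|\frac{\widehat\lambda_j-a_i}{\widehat\lambda_j-z}\Big|^2=\lambda_iy^*S^{-1}y\le2\lambda_iy^*\Sigma^{-1}y\le4\lambda_iy^*S_{(i)}^{-1}y.$$

Given $S_{(i)}$, the vector $s_i$ is $N(0,\lambda_iS_{(i)}/\nu)$. Since $\mathcal A\subset\mathcal A_i=\{S_{(i)}\ge\Sigma_{(i)}/2\}$,

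$${\rm E}\Big[1_{\mathcal A}\sum_jw_{ij}\Big|\frac{\widehat\lambda_j-a_i}{\widehat\lambda_j-z}\Big|^2\Big]\le\frac{4\lambda_i^2}{\nu}\,{\rm E}\big[1_{\mathcal A_i}{\rm tr}|S_{(i)}-z|^{-2}\big]. \tag{B.2}$$

### B.2 Two simple cases

Suppose $\eta\ge1/2$. Take $z=-1$ and $\widetilde Q=[0,5]$. On $\mathcal A$ we have $0\le a_i\le2$, so the ratio in (B.2) is at least $1/2$ outside $\widetilde Q$. By monotonicity of eigenvalues, the trace is at most $CD$ on $\mathcal A_i$. Also, on $\mathcal A$ the window contains at most $\#\{j:\lambda_j\le10\}\le CN(Q)$ sample eigenvalues. This proves both bounds.

Suppose $\eta<1/2$, so that $\lambda_i\ge1/2$ for $\lambda_i\in Q$. If $D>c_0\nu$, take $\widetilde Q$ empty and use $\sum_jw_{ij}\le2$.

It remains to treat $\eta<1/2$ with $D\le c_0\nu$. In this case $\nu\eta^2\ge1/(3c_0)$.

### B.3 Locating the window

Write $S_{jk}=\sqrt{\lambda_j\lambda_k}\,g_j^Tg_k/\nu$, with independent $g_j\sim N(0,I_\nu)$. Let $K=\sum_j\lambda_jg_jg_j^T/\nu$, and let $K_j$ omit the $j$-th term. For ${\rm Im}\,z>0$, define

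$$m=\nu^{-1}{\rm tr}(K-z)^{-1},\qquad \omega=-1/{\rm E}m,\qquad q_j=\nu^{-1}g_j^T(K_j-z)^{-1}g_j,\qquad \delta_j=q_j-{\rm E}m.$$

Then $a_j=-z\lambda_jq_j$. Consequently $(1+\lambda_jq_j)^{-1}=-z[(S-z)^{-1}]_{jj}$, which has modulus at most $|z|/{\rm Im}\,z$. Put

$$\gamma=\sum_j\Big\{\frac\omega{\omega-\lambda_j}-{\rm E}\frac1{1+\lambda_jq_j}\Big\},\qquad \Psi(\omega)=\omega+\frac1\nu\sum_j\frac{\lambda_j\omega}{\omega-\lambda_j}.$$

The identity ${\rm tr}(S-z)^{-1}=\nu m+(\nu-r)/z$ gives

$$z=\Psi(\omega)-\omega\gamma/\nu. \tag{B.3}$$

For $h\ge\eta$, let $\omega_h=1+h\sqrt{-1}$, $z_h=\Psi(\omega_h)$ and $\phi=h/|\omega_h|\ge\eta/2$. We have

$$\sum_j\frac{\lambda_j^2+|\omega_h|^2}{|\lambda_j-\omega_h|^2}\le2r+3D\le5c_0\nu. \tag{B.4}$$

Now ${\rm Im}\,z_h=h\{1-\nu^{-1}\sum_j\lambda_j^2/|\lambda_j-\omega_h|^2\}$, and the Cauchy–Schwarz inequality gives $|z_h/\omega_h-1|\le3c_0$. For small $c_0$, therefore,

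$$h/2\le{\rm Im}\,z_h\le h,\qquad |z_h|\asymp|\omega_h|,\qquad \nu\phi^2\ge1.$$

Set $z=z_h$. We claim that

$$|\omega-\omega_h|\le h/2\quad\text{implies}\quad|\omega-\omega_h|\le h/4. \tag{B.5}$$

The constants in the proof of this claim do not depend on $c_0$.

Assume the first inequality. Then ${\rm Im}\,\omega\asymp h$, $|\omega|\asymp|\omega_h|$ and $|\lambda_j-\omega|\ge|\lambda_j-\omega_h|/2$. Moreover,

$${\rm E}\,{\rm tr}|K-z|^{-2}=\frac{\nu\,{\rm Im}\,\omega}{|\omega|^2\,{\rm Im}\,z}\le\frac{3\nu}{|\omega|^2}.$$

A rank-one perturbation, or the deletion of a row and column, changes the trace of a resolvent by at most $1/{\rm Im}\,z$. Hence $m_j=\nu^{-1}{\rm tr}(K_j-z)^{-1}$ satisfies $|m_j-m|\le2/(\nu h)$. Taking imaginary parts also gives ${\rm E}\,{\rm tr}|K_j-z|^{-2}\le C\nu/|\omega|^2$. It follows that

$${\rm E}|q_j-m_j|^2=2\nu^{-2}{\rm E}\,{\rm tr}|K_j-z|^{-2}\le C/(\nu|\omega|^2).$$

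The squared norm of the gradient of $m$ with respect to $(g_1,\dots,g_r)$ is

$$\frac4{\nu^3}{\rm tr}(\Sigma S|S-z|^{-4})\le\frac{4\chi|z|^2}{\nu^3({\rm Im}\,z)^2}{\rm tr}|K-z|^{-2}\le\frac{C\chi}{\nu^2}{\rm tr}|K-z|^{-2}.$$

On $\mathcal A$ we have $\chi\le2$. On $\mathcal A^c$ use (B.1) and ${\rm tr}|K-z|^{-2}\le4\nu/h^2\le C\nu^2/|\omega|^2$. The Gaussian Poincaré inequality then gives ${\rm E}|m-{\rm E}m|^2\le C/(\nu|\omega|^2)$. Altogether,

$$|{\rm E}\delta_j|\le\frac2{\nu h},\qquad {\rm E}|\delta_j|^2\le\frac C{\nu|\omega|^2}. \tag{B.6}$$

Insert these bounds and (B.4) into the exact expansion

$$\frac\omega{\omega-\lambda_j}-\frac1{1+\lambda_jq_j}=\frac{\omega^2}{(\omega-\lambda_j)^2}\Big\{\lambda_j\delta_j-\frac{\lambda_j^2\delta_j^2}{1+\lambda_jq_j}\Big\}.$$

This yields $|\gamma|\le Cc_0/\phi$. By (B.3),

$$\frac{\omega\gamma}\nu=\Psi(\omega)-\Psi(\omega_h)=(\omega-\omega_h)\Big\{1-\frac1\nu\sum_j\frac{\lambda_j^2}{(\omega-\lambda_j)(\omega_h-\lambda_j)}\Big\}.$$

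The last factor has modulus at least $1-10c_0$. Thus $|\omega-\omega_h|\le Cc_0h/(\nu\phi^2)\le Cc_0h$, which proves (B.5) once $c_0$ is small enough.

As $h\to\infty$, both $z_h/\omega_h$ and $\omega/z_h$ tend to one. The first inequality in (B.5) therefore holds for large $h$, and by continuity it holds for all $h\ge\eta$.

### B.4 Completing the proof

Take $h=\eta$. Then $|z|\asymp|\omega|\asymp1$ and $|\gamma|\le C/\eta$. Put $\zeta=\sum_j(\lambda_j-\omega)^{-1}+\gamma/\omega$. By the definition of $\gamma$ and (B.3),

$${\rm E}\,{\rm tr}(S-z)^{-1}=\zeta\omega/z,\qquad z/\omega=1-r/\nu-\omega\zeta/\nu.$$

Since $D\ge1/(3\eta^2)$, we have $|{\rm Im}\,\zeta|\le C\eta D$ and $|\zeta|^2\le CrD$. Therefore

$${\rm E}\,{\rm tr}|S-z|^{-2}=\frac{|\omega/z|^2}{{\rm Im}\,z}\Big\{\Big(1-\frac r\nu\Big){\rm Im}\,\zeta+\frac{|\zeta|^2\,{\rm Im}\,\omega}\nu\Big\}\le CD. \tag{B.7}$$

The same bound holds for $S_{(i)}$, because deletion changes the left side by at most $4/\eta^2\le CD$.

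For $\lambda_i\in Q$, we have

$$a_i-z=z(\lambda_i-\omega)/\omega-z\lambda_i\delta_i.$$

Hence $|a_i-z|\le C_2\eta$ when $|\delta_i|\le\eta$, for a universal $C_2$. Define $\widetilde Q=\{t\in\mathbb R:|t-z|\le2C_2\eta\}$. By (B.7), the expected number of sample eigenvalues in $\widetilde Q$ is at most $C\eta^2D\le CN(Q)$.

When $|\delta_i|\le\eta$, the ratio in (B.2) is at least $1/2$ outside $\widetilde Q$. By (B.6), the opposite event has probability at most $C/(\nu\eta^2)$. The expected weight outside $\widetilde Q$ on $\mathcal A$ is thus at most

$$CD/\nu+C/(\nu\eta^2)\le C\lambda_i^2N(Q)/(n\eta^2).\qquad ∎$$

## C Proof of Proposition 1

Since $\mathcal C_{b,t}\le(t/b)\mathcal C_{b,b}$, it suffices to take $t=b$. Row $j$ of $\Theta$ is the transpose of

$$\sqrt n\sum_{i\le u}W_{ij}\xi_i,\qquad W_{ij}=(\lambda_i/\widehat\lambda_j)^{1/2}v_i^T\widehat v_j.$$

Conjugating $S$ by the reflection that reverses $v_i$ preserves its distribution, its eigenvalues and the event $\mathcal A$. It reverses the sign of $W_{ij}W_{i'j}$ for $i'\ne i$. Hence, for vectors $x_{ij}$ that depend only on the sample eigenvalues,

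$${\rm E}\,1_{\mathcal A}\Big\|\sum_iW_{ij}x_{ij}\Big\|^2=\sum_i{\rm E}\,1_{\mathcal A}w_{ij}\|x_{ij}\|^2. \tag{C.1}$$

**The approximating matrix.** Bisect $(0,\|\Sigma\|]$ repeatedly until the intervals have length at most $\min_j\lambda_j/\sqrt n$. There are at most $CL$ levels. Retain the intervals that contain one of $\lambda_1,\dots,\lambda_u$.

Give the top interval the window $\widetilde Q=\mathbb R$, and give the others the windows from Lemma 2. Let $n_Q$ be the number of sample eigenvalues in $\widetilde Q$. In all cases ${\rm E}1_{\mathcal A}n_Q\le CN(Q)$.

Call $Q$ *crowded* if $\sum_{j\le u}\pi_{jQ}>N(Q)/2$. Put

$$M_Q=|Q|^{-2}\sum_{i\le u,\ \lambda_i\in Q}\lambda_i^2\xi_i\xi_i^T.$$

For crowded $Q$, let $\Pi_Q=I_p$. Otherwise let $\Pi_Q$ project onto the eigenvectors of $M_Q$ with eigenvalues above one. Let $Q(i,j)$ be the smallest retained interval that contains $\lambda_i$ and whose window contains $\widehat\lambda_j$. Define $A$ to have $j$-th row $\sqrt n\sum_{i\le u}W_{ij}\xi_i^T\Pi_{Q(i,j)}$.

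**Its error.** If $Q(i,j)=Q$ and $Q$ is not at the bottom level, then $\widehat\lambda_j$ lies outside the window of the half $Q'$ of $Q$ that contains $\lambda_i$. Since $N(Q')\le N(Q)$, Lemma 2 gives

$${\rm E}\Big[1_{\mathcal A}\sum_{j:Q(i,j)=Q}w_{ij}\Big]\le C\frac{\lambda_i^2N(Q)}{n|Q|^2}.$$

This also holds at the bottom level, where the fraction is at least one. By (C.1),

$${\rm E}\,1_{\mathcal A}\|\Theta-A\|_F^2\le C\sum_{Q\text{ not crowded}}N(Q)\,{\rm tr}\{(I-\Pi_Q)M_Q\}. \tag{C.2}$$

**Its block rank.** Split $A$ into a sum of matrices according to the value of $Q(i,j)$. The part belonging to $Q$ is supported on $n_Q$ consecutive rows, which meet at most $n_Q/b+2$ blocks. Its contribution to $b\,{\rm rk}_b(A)$ is at most $bn_Q$ if $Q$ is crowded, and at most $(n_Q+2b)\,{\rm rank}(\Pi_Q)$ otherwise.

Within one level, $\sum_Q\pi_{jQ}\le6$ for every $j$. The crowded intervals of that level therefore contribute at most $Cbu$ in expectation on $\mathcal A$. The ranks of the other projections in that level sum to at most $u$.

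**Summation.** For $Q$ not crowded,

$${\rm tr}\{(I-\Pi_Q)M_Q\}+{\rm rank}(\Pi_Q)\le2f(M_Q),\qquad N(Q)\le2\sum_{j>u}\pi_{jQ}.$$

Combining these bounds with (C.2),

$${\rm E}\,1_{\mathcal A}\mathcal C_{b,b}(\Theta)\le CLbu+C\sum_{\text{levels}}\ \sum_{j>u}\ \sum_Q\pi_{jQ}f(M_Q).$$

The function $f$ is increasing and concave on positive semi-definite matrices, with $f(0)=0$. Also, $(\lambda_i-\lambda_j)^2\le2\{|Q|^2+{\rm dist}(\lambda_j,Q)^2\}$ when $\lambda_i\in Q$. Within each level, therefore,

$$\sum_Q\pi_{jQ}f(M_Q)\le6f\Big(\frac16\sum_Q\pi_{jQ}M_Q\Big)\le6f(M_j).$$

The last inequality also holds with a small $\varepsilon$ added to the denominators in (2.1), which covers ties. Summing over $j>u$ and the levels proves the proposition. ∎

## D Proofs of Propositions 2 and 3 and Corollary 1

### D.1 Selection

If $\widehat A$ is at least as close as $A$ to $\Theta+E$, expanding the squares gives

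$$\|\widehat A-\Theta\|_F\le\|A-\Theta\|_F+2\langle E,\widehat A-A\rangle_+/\|\widehat A-A\|_F, \tag{D.1}$$

with $0/0=0$. Each list has at most $n^2$ members. Given $S,Z_1,Z_2,Z_3$, each unit linear functional of $E_4$ is normal with variance at most $4\chi$. The conditional mean of $\|\widehat\Theta-\Theta\|_F^2$ is therefore at most $2\min_A\|A-\Theta\|_F^2+C\chi\log n$, the minimum being over the list.

The loss is at most $\chi'\|\widehat\Theta-\Theta\|_F^2$. Using the candidate $Z_1$ and (B.1) on $\mathcal A^c$, we obtain

$$R(\widehat\beta)\le4\,{\rm E}\big[1_{\mathcal A}\min_A\|A-\Theta\|_F^2\big]+C\log n. \tag{D.2}$$

Fix $\beta'$. In the rest of this section $d,u,V_0$ refer to $(\beta',\Sigma)$, and $\Theta'=\Theta(\beta')$. Proposition 1 applies to $\Theta'$, since the distribution of $S$ does not involve $\beta$. On $\mathcal A$,

$$e^2:=\|\Theta-\Theta'\|_F^2\le2\ell(\beta',\beta),\qquad \mathcal C_{b,t}(\Theta)\le2e^2+2\mathcal C_{b,t}(\Theta'). \tag{D.3}$$

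The zero candidate handles $\beta'=0$, so assume $d\ge1$. Condition on a value of $S$ in $\mathcal A$. The noise columns then have covariance at most $8I$.

### D.2 Proof of Proposition 2

Let $t=d+\log n$. Let $A$ be the blockwise truncated singular value decomposition that attains $\mathcal C_{d,t}(\Theta')$, and put $k={\rm rk}_d(A)$. Its rows lie in the row space of $\Theta'$, so ${\rm rank}(A)\le d$.

The difference $\widehat\Theta_{d,k}-A$ has rank at most $2d$ and block rank at most $2k$. For $P\in\mathbb R^{p\times2d}$, define the seminorm

$$\psi(P)=\sup\{\langle E_1P,B\rangle:\ B\in\mathbb R^{r\times2d},\ \|B\|_F\le1,\ {\rm rk}_d(B)\le2k\}.$$

By (D.1),

$$\|\widehat\Theta_{d,k}-\Theta\|_F\le\|A-\Theta\|_F+2\sup_{\|P\|\le1}\psi(P).$$

Fix $P$ with $\|P\|\le1$. Then $\psi(P)\le\sqrt{2k}\max_J\|E_{1J}P\|$, so ${\rm E}\psi(P)\le C\sqrt{kt}$. Moreover, $\psi(P)$ is a $\sqrt8$-Lipschitz function of a standard normal matrix.

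The operator-norm unit ball has a $1/2$-net of size at most $5^{2dp}$, and the supremum of a seminorm is at most twice its maximum on that net. Gaussian concentration gives ${\rm E}\sup_P\psi(P)^2\le C(kt+dp)$. Hence

$${\rm E}\big[\|\widehat\Theta_{d,k}-\Theta\|_F^2\mid S\big]\le C\{e^2+\mathcal C_{d,t}(\Theta')+dp\}.$$

Proposition 1 gives ${\rm E}1_{\mathcal A}\mathcal C_{d,t}(\Theta')\le CL^2(du+V_0)$. The result follows from (2.2), (D.2) and (D.3). ∎

### D.3 Two spectral estimates

Let $B$ be a fixed $a\times a'$ matrix. Let $E,E'$ be independent copies of $L_1\mathsf GL_2$, where $\mathsf G$ is standard normal and $\|L_1\|\|L_2\|\le\sqrt8$. By the Davidson–Szarek bound, $\|E\|^2\le176(a+a'+\log n)$ except with probability $2n^{-10}$. We show that each of the following holds except with probability $Cn^{-10}$.

First, as in Bunea, She and Wegkamp (2011), with $t=C_1(a+a'+\log n)$,

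$$\|{\rm HT}(B+E)-B\|_F^2\le3\min_A\{\|B-A\|_F^2+t\,{\rm rank}(A)\}. \tag{D.4}$$

Indeed, $\widehat A={\rm HT}(B+E)$ minimizes $\|B+E-A\|_F^2+t\,{\rm rank}(A)$. When $\|E\|^2\le t/8$,

$$2\langle E,\widehat A-A\rangle\le t\{{\rm rank}(\widehat A)+{\rm rank}(A)\}+\|\widehat A-A\|_F^2/8.$$

Comparing the criterion at $\widehat A$ and $A$, and rearranging, gives (D.4).

Second, let $\widehat H$ be the symmetric part of $(B+E)(B+E')^T$, and let $\tau=\tau(a,a')$. Then

$$\tfrac12BB^T-\tau I\le\widehat H\le\tfrac32BB^T+\tau I. \tag{D.5}$$

To see this, let $P_1$ and $P_2$ project onto the row spaces of $B$ and $E'$. Both have rank at most $a$ and are independent of $E$. For a unit vector $x$,

$$|x^T(\widehat H-BB^T)x|\le\tfrac12\|B^Tx\|^2+\tfrac12\|(E+E')P_1\|^2+\|EP_2\|\,\|E'\|.$$

The preceding norm bound shows that the last two terms sum to at most $\tau$.

We use these estimates at most $2r+2$ times. The event that one of them fails contributes at most $C$ to (D.2), by the Cauchy–Schwarz inequality applied to the candidate $Z_1$.

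### D.4 Proof of Proposition 3

**Responses first.** Take $b=\lceil\max(1,V_0/u,d^2/p)\rceil\le r$ and $\tau=\tau(b,p)\ge\max(b,d)$.

By (D.5), the compression of $\Theta_J\Theta_J^T$ to the complement of ${\rm span}(U_J)$ is at most $6\tau I$. Interlacing gives

$$\|(I-UU^T)\Theta\|_F^2\le6\,\mathcal C_{b,\tau}(\Theta).$$

Also by (D.5), $U_J$ has at most as many columns as there are squared singular values of $\Theta_J$ above $2\tau/3$. The number $k$ of columns of $U$ thus satisfies $dk\le\tau k\le\frac32\mathcal C_{b,\tau}(\Theta)$.

Apply (D.4) conditionally on $U$, with $B=U^T\Theta$ and $A=U^T\Theta'$. With (D.3), the squared error of the candidate is at most

$$C\{e^2+\mathcal C_{b,\tau}(\Theta')+d(p+\log n)\}.$$

Since $V_0/b\le u$, Proposition 1 gives

$${\rm E}1_{\mathcal A}\mathcal C_{b,\tau}(\Theta')\le CL\tau u\le CL^2u(b+\sqrt{bp})\le CL^2\{du+V_0+\sqrt{pu(u+V_0)}\}.$$

**Predictors first.** Take $b=d$ and $\tau=\tau(p,r)$, and write $\sigma_l=\sigma_l(\Theta)$. Since $\Theta'$ has rank $d$,

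$$\sum_{l>d}\sigma_l^2\le e^2,\qquad d\sigma_{2d+1}^2\le e^2.$$

Apply (D.5) with $B=\Theta^T$. On the complement of ${\rm span}(P)$, the matrix $\widehat H$ is at most $(\frac32\sigma_{2d+1}^2+\tau)I$. There $\Theta^T\Theta$ is therefore at most $(3\sigma_{2d+1}^2+4\tau)I$. Interlacing gives

$$\|\Theta(I-PP^T)\|_F^2\le4e^2+4d\tau,\qquad d\tau\le CL(dp+d\sqrt{pr}).$$

Apply (D.4) to each block, conditionally on $P$. The remaining squared error is at most $C\mathcal C_{d,t}(\Theta)$ with $t=d+\log n$. By (D.3) and Proposition 1, its expectation on $\mathcal A$ is at most $C\ell(\beta',\beta)+CL^2(du+V_0)$.

Using the better of the two candidates in (D.2), together with (2.2), proves the proposition. ∎

Corollary 1 follows because $V_{\rm RE}\le\min(V_{\rm RR},V_{\rm Env})$, $d\sqrt{pr}\le V_{\rm RR}$ and $\sqrt{pu(u+V_0)}\le V_{\rm Env}$. ∎

## E Proofs of the computational lower bounds

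### E.1 From a bipartite graph to regression data

It suffices to prove Propositions 4 and 5 with $3\delta$ in place of $\delta$, for $0<\delta<\varepsilon/4$. Condition (5.1) implies

$$\sqrt p\ge r^\varepsilon d,\qquad \min(u/d,\sqrt r)\ge r^\varepsilon\sqrt p.$$

In particular $r^{2\varepsilon}\le p\le r$. Put

$$k_1=\lfloor r^{-\delta}\min(u/d,\sqrt r)\rfloor,\qquad k_2=\lfloor r^{-\delta}\sqrt p\rfloor,\qquad m=k_1k_2.$$

The conjecture applies to these sizes. For large $r$ we have $dm\asymp r^{-2\delta}\Delta_*$ and $m/d\ge r^\varepsilon$.

Let $t=3\sqrt{\log r}$ and $\mu=1/(4\sqrt2\,t)$. Let $\mathsf P_1$ be $N(\sqrt2\mu,1)$ conditioned to be at most $t$. Its density is less than twice the standard normal density, so $\mathsf P_0=2N(0,1)-\mathsf P_1$ is a probability distribution. Both can be sampled by rejection.

Replace each bit $x$ of the input by a draw from $\mathsf P_x$. A fair bit becomes $N(0,1)$. A planted bit becomes $N(\sqrt2\mu,1)$ up to total variation $o(r^{-4})$, which we may neglect. Add and subtract an independent standard normal matrix and divide by $\sqrt2$. This gives matrices $W'$ and $W''$ that, given the planted set, are independent with independent unit-variance normal entries. Their mean is zero under the null and $\mu1_{R_1}$ under the alternative, where $R_1$ is the planted rectangle.

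Draw $d-1$ further independent uniform $k_1\times k_2$ rectangles $R_2,\dots,R_d$. Set

$$Z_0=\Sigma_*^{1/2}\Big(W'+\mu\sum_{l\ge2}1_{R_l}\Big).$$

Simulate the sample mean and residuals, and invert the transformation of Section 3.1. Under the alternative, the data follow (1.1) with $\Sigma=\Sigma_*$ and

$$\beta=n^{-1/2}\Sigma_*^{1/2}\,\Xi\,S_X^{-1/2},\qquad \Xi=\mu\sum_{l=1}^d1_{R_l}.$$

This $\beta$ has rank at most $d$. Its envelope is spanned by the coordinates of its nonzero rows, of which there are at most $dk_1\le u$.

From $f(M)\le{\rm tr}M$ and the spacing of the eigenvalues, $V_0\le14r^2\|\Xi\|_F^2/n$. Furthermore,

$${\rm E}\|\Xi\|_F^2\le\mu^2\{dm+d^2m^2/(rp)\}=o(u\sqrt p).$$

Since $n\ge r^2\sqrt p$, the event $\mathcal B=\{(\beta,\Sigma_*)\in\mathcal P\}$ has probability tending to one.

### E.2 Proof of Proposition 4

Suppose a polynomial-time estimator has risk at most $r^{-3\delta}\Delta_*=o(\mu^2dm)$ on $\mathcal P$ for all large $r$. Put $\widehat\Xi=\sqrt n\,\Sigma_*^{-1/2}\widehat\beta S_X^{1/2}$, so that the loss is $\|\widehat\Xi-\Xi\|_F^2$. Let $\widehat R$ be the set of entries of $\widehat\Xi$ exceeding $\mu/2$. Entrywise comparison gives

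$$\Big|\widehat R\setminus\bigcup_lR_l\Big|+\sum_l|R_l\setminus\widehat R|\le4\|\widehat\Xi-\Xi\|_F^2/\mu^2.$$

Under the alternative the rectangles are exchangeable, and the data and $\mathcal B$ depend on them only through $\Xi$. Hence ${\rm E}1_{\mathcal B}|R_1\setminus\widehat R|=o(m)$. With probability tending to one, therefore, $|\widehat R|\le2dm$ and $|\widehat R\cap R_1|\ge m/2$.

Reject the null if $|\widehat R|\le2dm$ and the entries of $W''$ in $\widehat R$ sum to at least $\mu m/4$. Given the rectangles and $\widehat R$, this sum is normal with variance $|\widehat R|$. Its mean is zero under the null and $\mu|\widehat R\cap R_1|$ under the alternative. Since $\mu^2m/d\to\infty$, both error probabilities tend to zero, contradicting the conjecture. ∎

### E.3 Proof of Corollary 2

The minimax risk in (1.1) with $\Sigma=I$ is $pr\ge V_{\rm RE}$, so $\varrho\ge1$. By (2.2), $\Delta/V_{\rm RE}\le\min(\sqrt p,\sqrt{r/p})$. The upper bounds now follow from Propositions 2 and 3.

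For the lower bound, apply Proposition 4 with $d=1$ and $u=\lfloor\min(p,\sqrt r)\rfloor$. On $\mathcal P$ we have $V_{\rm RE}\le3p$, while $\Delta_*/p\asymp r^{\min(a,1-a)/2}$. ∎

### E.4 Proof of Proposition 5

Use the data of Section E.1 with $d=1$. All statements below hold with probability tending to one. Under either hypothesis,

$$\|Z_0\|^2\le Cr,\qquad \|S_Y-\Sigma_*\|\le C\sqrt{r/n}\le Cr^{-3/2}.$$

Consequently, uniformly in $G$,

$$-n\log\{1-\rho^2(G)\}\asymp\|G^TZ_0\|^2. \tag{E.1}$$

For $I\subset\{1,\dots,r\}$, let $P_I$ be the coordinate projection. Let $\widehat P_I$ be the corresponding spectral projection of $S_Y$, with eigenvalues in increasing order. Spectral projections of two symmetric matrices $A,A'$ onto sets at distance $g$ have a product of norm at most $\pi\|A-A'\|/(2g)$ (Bhatia 1997, Section VII.3). Thus $\|\widehat P_I-P_I\|\le Cr^{-1/2}$ for all $I$.

Under the alternative, let $I$ have size $u$ and contain the planted rows, and take $GG^T=\widehat P_I$. The first two terms of $F_n(G)$ cancel, and $\|G^TZ_0\|\ge\|P_IZ_0\|-C\ge c\mu\sqrt m$. By (E.1),

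$$-n\min F_n\ge c\mu^2m.$$

Under the null, consider any $G$ with $F_n(G)\le0$, and let $G_0$ be its orthogonal completion. The first two terms of $F_n(G)$ sum to $-\sum_l\log(1-c_l^2)$, where the $c_l$ are the canonical correlations between $G^TY$ and $G_0^TY$. This sum is at least $c\|G_0^TS_YG\|_F^2$. By (E.1) it is also at most $Cr/n$.

The eigenvalues of $S_Y$ are at least $1/(2r)$ apart. In its eigenbasis, the off-diagonal part of $GG^T$ therefore has Frobenius norm at most $Cr\sqrt{r/n}\le Cr^{-1/2}$. By Weyl's inequality, $GG^T$ is within $Cr^{-1/2}$ in operator norm of some $\widehat P_I$ with $|I|=u$, and hence of $P_I$. A union bound over $I$ now gives

$$-nF_n(G)\le C\Big(1+\max_{|I|=u}\|P_IZ_0\|^2\Big)\le C(p+u\log r).$$

Finally, $p+u\log r\ll r^{-3\delta}\Delta_*\ll\mu^2m$. Suppose an algorithm returned $G$ with error at most $r^{-3\delta}\Delta_*$ in $nF_n$, with probability tending to one uniformly over $\mathcal P$. The test that rejects when $-nF_n(G)>r^{-3\delta}\Delta_*$ would then have vanishing error probabilities, contradicting the conjecture. ∎
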